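\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title[Markov products determined by their diagonals]{On Markov products of copulas determined by their diagonal sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

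\begin{document}

\begin{abstract}
For a bivariate copula $C$ let $\Psi(C)=C^T*C$. We ask when $\Psi(C)$ is the only copula in the range of $\Psi$ with its diagonal section $\delta$. Every such diagonal section satisfies $\int_0^1\delta'(u)^2\,du\le\frac43$. If $\Psi(C)$ has a bounded density, we prove that uniqueness holds if and only if this is an equality and, for almost every pair of conditional distribution functions of $C$, the set where they differ is an interval. When $C$ is only absolutely continuous, these conditions are necessary but not sufficient. The checkerboard copulas with the uniqueness property correspond to certain tilings of a square by rectangles, and there are $n^{n/2}e^{O(n)}$ of them on the uniform $n\times n$ mesh. We also show that, in the sense of Baire category, a typical diagonal section from the range of $\Psi$ belongs to exactly one copula in the range, and this copula is idempotent.
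\end{abstract}

\maketitle

\section{Introduction}

The diagonal section $\delta(u)=A(u,u)$ of a bivariate copula $A$ is the distribution function of the larger of two uniform random variables joined by $A$. It determines the coefficients of tail dependence, Blomqvist's beta and Spearman's footrule, but usually it does not determine $A$. For instance, the singular copula $\min\{u,v,(\delta(u)+\delta(v))/2\}$ of Fredricks and Nelsen \cite{FrNe97} has the same diagonal section, so no absolutely continuous copula can be recovered from $\delta$ without further information. Recovery may become possible within a smaller class. For Archimedean copulas this problem was considered in \cite{SuYa96}.

One class in which diagonal sections play a special role is the range of the transformation
$$\Psi(C)(u,v)=(C^T*C)(u,v)=\int_0^1\partial_1C(t,u)\,\partial_1C(t,v)\,dt,$$
where $*$ is the product introduced in \cite{DNO92}. In this paper a \emph{Markov product} always means a copula of the form $\Psi(C)$. Fuchs \cite{Fu24} showed that Chatterjee's coefficient $\xi(C)$ of \cite{Ch21,DSS13} is Spearman's footrule of $\Psi(C)$, so it depends only on the diagonal section of $\Psi(C)$. Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar \cite{DKS26} found the exact bounds for this diagonal section when one of its values is prescribed. Their main tool is the relation between checkerboard Markov products and completely positive matrices.

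Their results describe what one value of the diagonal section says about the other values. We ask what the whole diagonal section says about the copula. Call a Markov product \emph{rigid} if no other Markov product has the same diagonal section. The copulas $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$ are rigid, which is why $\xi$ detects independence and perfect dependence, see \cite{Fu24}. We have not found the question raised for other Markov products. Which of them are rigid?

The answer involves the \emph{energy}
$$\cE(\delta)=\int_0^1\delta'(u)^2\,du,$$
which is at most $\frac43$ for every Markov product. Our main result, Theorem~\ref{thm:main}, states that a Markov product $\Psi(C)$ with a bounded density is rigid if and only if $\cE(\delta)=\frac43$ and the conditional distribution functions $F_t=\partial_1C(t,\cdot)$ have the following property: for almost all $(s,t)$, the set $\{u: F_s(u)\ne F_t(u)\}$ is an interval. In this case we express $\Psi(C)$ explicitly through $\delta$. If $C$ is only absolutely continuous, both conditions are still necessary, and the first one holds exactly when $\delta$ is an extreme point among the diagonal sections of Markov products (Theorem~\ref{thm:ac}). However, they are no longer sufficient (Proposition~\ref{prop:counter}).

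It follows that $\Pi$ is the only rigid Markov product with a continuous density on the closed unit square. In contrast, rigid checkerboard copulas are plentiful. They correspond bijectively to certain ordered tilings of the square by rectangles (Theorem~\ref{thm:cb}), and they include the copulas that attain the lower bound in \cite[Proposition~5.3]{DKS26}. Their diagonal sections are dense among those of all Markov products. From this we deduce that a typical element of the latter set belongs to a single Markov product, which is idempotent (Theorem~\ref{thm:typical}).

Two earlier works are close to our starting point. The random pair that we use to bound the energy has the copula $C\vee\Pi$ studied by Ansari \cite{An26}, who showed that it carries the same information as the increasing rearrangement of $C$. The bound itself is of a classical type: $\delta'/2$ is a conditional expectation of a uniform variable, and thus satisfies Landau's condition for the scores of a tournament. Th\"ornblad \cite[Theorem~1.12]{Th16} proved that a tournament limit is determined by its score distribution exactly when this distribution is uniform. This is analogous to the first of our two conditions.

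Section~\ref{sec:prelim} describes Markov products in terms of random distribution functions, and Section~\ref{sec:energy} treats the energy. The necessity of the two conditions is proved in Section~\ref{sec:nec} and their sufficiency in Section~\ref{sec:bounded}. Checkerboard copulas and examples follow in Section~\ref{sec:cb}, and limits of checkerboard copulas in Section~\ref{sec:limits}. Two open problems are stated in the last section.

\section{Preliminaries}\label{sec:prelim}

We write $\II=[0,1]$ and $[n]=\{1,\ldots,n\}$, and denote the Lebesgue measure by $\lambda$. The words increasing and decreasing are used in the weak sense. Let $\cR$ be the set of Markov products and $\cD$ the set of their diagonal sections, both with the uniform distance.

\begin{definition}
A \emph{model} is the distribution function $F$ of a random probability measure on $\II$ such that $\EE F(u)=u$ for all $u\in\II$. Its realizations are called \emph{paths}. The laws of the variables $F(u)$, $u\in\II$, are its \emph{marginals}.
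\end{definition}

Throughout, $G$ denotes an independent copy of $F$, and a prime denotes a derivative.

Let $F_t$ be regular conditional distribution functions of a copula $C$, so that $C(x,u)=\int_0^xF_t(u)\,dt$. If $t$ is chosen uniformly, we obtain a model, the \emph{conditional model} of $C$. Its paths are almost surely absolutely continuous if and only if $C$ is absolutely continuous. Every model can be realized on the probability space $(\II,\lambda)$, and therefore arises in this way. Hence the Markov products and their diagonal sections are exactly the functions
$$A(u,v)=\EE[F(u)F(v)],\qquad \delta(u)=\EE[F(u)^2],$$
where $F$ is a model. We then say that $F$ \emph{generates} $A$ and has diagonal section $\delta$.

The sets $\cR$ and $\cD$ are convex and compact. Indeed, the laws $\pi$ of random probability measures $\nu$ with mean $\lambda$ form a weakly compact convex set, the map $\pi\mapsto\int\nu\otimes\nu\,d\pi(\nu)$ is affine and continuous, and weak convergence of copulas is uniform convergence.

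The \emph{increasing rearrangement} $C^\uparrow$ is the copula for which $\partial_1C^\uparrow(\cdot,u)$ is the decreasing rearrangement of $\partial_1C(\cdot,u)$ for every $u$, see \cite{SDS24} and \cite[Section~2.1]{An26}. Two copulas have the same increasing rearrangement if and only if their conditional models have the same marginals. In particular, $\Psi(C)$ and $\Psi(C^\uparrow)$ have the same diagonal section.

\begin{definition}
A model $F$ with continuous paths has the \emph{interval property} if the set $\{u: F(u)\ne G(u)\}$ is almost surely an interval, possibly empty.
\end{definition}

In other words, two paths that separate and then meet again stay together from then on.

\begin{lemma}\label{lem:bounded}
Suppose that a model $F$ generates a copula whose density is bounded by $L$. Then its paths are almost surely absolutely continuous, and $\PP(F'(u)>0)\ge1/L$ for almost every $u$.
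\end{lemma}

\begin{proof}
The mass of the square $[u,v]^2$ is $\EE(F(v)-F(u))^2\le L(v-u)^2$. The sums $2^k\sum_j\big(F(j2^{-k})-F((j-1)2^{-k})\big)^2$ increase with $k$ and have expectation at most $L$, so they are almost surely bounded. For almost every path the dyadic difference quotients thus form a martingale bounded in $L^2(\lambda)$, and its limit is a density of the path. For almost every $u$ we have $\EE F'(u)=1$ by Fubini's theorem and $\EE[F'(u)^2]\le L$ by Fatou's lemma. The Cauchy--Schwarz inequality gives $1\le L\,\PP(F'(u)>0)$.
\end{proof}

\section{The energy of a diagonal section}\label{sec:energy}

For $\delta\in\cD$ we put $p=\delta'/2$. The next proposition shows that a diagonal section of maximal energy determines the marginals of a model, although it only prescribes their second moments.

\begin{proposition}\label{prop:energy}
Every $\delta\in\cD$ satisfies $\cE(\delta)\le\frac43$, with equality if and only if $p$ preserves $\lambda$. If equality holds, then every model $F$ with diagonal section $\delta$ has almost surely continuous paths, and
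\begin{equation}\label{eq:marginals}
\int_0^x\PP(F(u)>y)\,dy=\lambda\{s\in[0,u]: p(s)\le x\}\qquad\text{for all }u,x\in\II.
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be a model with diagonal section $\delta$, let $X$ be uniform on $\II$ and independent of $F$, and put $U=\min\{u: F(u)\ge X\}$. Then $\{U\le u\}=\{X\le F(u)\}$. Hence $U$ is uniform and $\EE[X\mathbf 1_{\{U\le u\}}]=\delta(u)/2$, which means that $\EE[X\mid U]=p(U)$. It follows that
$$\tfrac43-\cE(\delta)=4\big(\EE[X^2]-\EE[p(U)^2]\big)=4\,\EE(X-p(U))^2\ge0.$$
If equality holds, then $X=p(U)$ almost surely, so $p$ preserves $\lambda$. Conversely, if $p$ preserves $\lambda$, then $\int_0^1p^2=\frac13$.

Assume that $X=p(U)$. Both sides of \eqref{eq:marginals} are then equal to $\PP(U\le u,X\le x)$. If a path has a jump at $u$, then $U=u$ for a whole interval of values of $X$, and only one of them can equal $p(u)$. By Fubini's theorem, almost no path has a jump.
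\end{proof}

For absolutely continuous paths, the energy is maximal exactly when paths that increase simultaneously do so at the same height.

\begin{lemma}\label{lem:deficit}
If a model $F$ has absolutely continuous paths and diagonal section $\delta$, then
\begin{equation}\label{eq:deficit}
\tfrac43-\cE(\delta)=4\,\EE\int_0^1(F-p)^2F'\,du=2\,\EE\int_0^1(F-G)^2F'G'\,du.
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, $\EE F'=1$ and $\EE[FF']=p$ almost everywhere. Moreover, $\int_0^1F^2F'\,du=\frac13$. Expanding the squares, we find that the two expectations in \eqref{eq:deficit} equal $\frac13-\int_0^1p^2$ and $\frac23-2\int_0^1p^2$, respectively.
\end{proof}

\section{Necessary conditions for rigidity}\label{sec:nec}

We give two ways of changing a model while keeping its diagonal section. The first is the familiar exchange of two paths at a meeting point, as in \cite{KM59}.

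\begin{proposition}\label{prop:swap}
If a model $F$ with continuous paths generates a rigid Markov product, then it has the interval property.
\end{proposition}

\begin{proof}
Suppose that it does not, and let $D=F-G$. There are rational numbers $u<v$ and an event $\Omega_0$ of positive probability on which $D$ has a zero in $(u,v)$, while $D(u)D(v)$ is nonzero and of a fixed sign. On $\Omega_0$, exchange the parts of $F$ and $G$ that follow the first zero of $D$ in $(u,v)$. Outside $\Omega_0$ change nothing. Let $H$ be one of the two resulting paths, selected by an independent fair coin. The exchange preserves the unordered pair of values at each point, so $H$ is a model with the same marginals as $F$. But
$$\EE[H(u)H(v)]-\EE[F(u)F(v)]=-\tfrac12\EE[D(u)D(v)\mathbf 1_{\Omega_0}]\ne0,$$
which contradicts rigidity.
\end{proof}

The second change applies to two paths that increase simultaneously at different heights. We move them towards each other and restore the lost variance by splitting each of them in two.

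\begin{proposition}\label{prop:split}
Let $F$ be a model with absolutely continuous paths whose diagonal section satisfies $\cE(\delta)<\frac43$. Then
\begin{enumerate}[$(i)$]
\item $\delta$ is not an extreme point of $\cD$,
\item some model with diagonal section $\delta$ has other marginals than $F$,
\item $\delta$ is the diagonal section of two different Markov products.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:deficit} and symmetry, with positive probability the set $\{F>G,\ F'>0,\ G'>0\}$ has positive measure. By continuity of the paths and countable additivity, there are rational numbers $s<t$, $c$ and $\gamma>0$ such that the following event $\Omega_0$ has positive probability:
$$G(t)\le c-\gamma,\qquad F(s)\ge c+\gamma,\qquad \lambda(K)>0,$$
where $K=\{u\in[s,t]: F'(u)\ge\gamma,\ G'(u)\ge\gamma\}$. For $0<\varepsilon\le\sqrt\gamma$ define on $\Omega_0$
$$\varphi(u)=\frac{\varepsilon\lambda(K)}{2\pi}\sin\frac{2\pi\lambda(K\cap[0,u])}{\lambda(K)},$$
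and let $\varphi=0$ outside $\Omega_0$. On $\Omega_0$ the function $\varphi$ takes both signs and vanishes outside $(s,t)$. It satisfies $|\varphi|\le\varepsilon$ and $|\varphi'|\le\varepsilon\mathbf 1_K\le\frac\varepsilon\gamma\min\{F',G'\}$ almost everywhere. Put
$$\alpha=\varphi\sqrt{2(F-c)-\varphi^2},\qquad\beta=\varphi\sqrt{2(c-G)-\varphi^2},$$
with the value $0$ wherever $\varphi=0$. On $\Omega_0$ both radicands lie in $[\gamma,2]$ throughout $[s,t]$. For $\theta\in[0,2]$ consider the four functions
$$F_\pm=F-\varphi^2\pm\theta\alpha,\qquad G_\pm=G+\varphi^2\pm\theta\beta.$$
We have
$$|(\varphi^2)'|\le2\varepsilon|\varphi'|,\qquad|\alpha'|\le\sqrt2\,|\varphi'|+\frac{\varepsilon}{\sqrt\gamma}\big(F'+\varepsilon|\varphi'|\big),$$
and the same bound for $|\beta'|$ with $G'$ in place of $F'$. If $\varepsilon$ is small enough in terms of $\gamma$, then $|F_\pm'-F'|\le F'$ and $|G_\pm'-G'|\le G'$. The four functions are thus absolutely continuous and increasing. They agree with $F$ or $G$ outside $(s,t)$, so they are distribution functions.

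Let $H_\theta$ be one of the four, selected uniformly and independently of $(F,G)$. Their average is $(F+G)/2$, so $H_\theta$ is a model. The average of $(F_\pm-c)^2$ over the two signs is
$$(F-c-\varphi^2)^2+\theta^2\alpha^2=(F-c)^2+(\theta^2-1)\alpha^2,$$
and similarly for $G_\pm$. Therefore $H_\theta$ has the diagonal section
$$\delta_\theta=\delta+\tfrac12(\theta^2-1)\,\EE[\alpha^2+\beta^2].$$
The last expectation is not identically zero and $\delta=(\delta_0+\delta_{\sqrt2})/2$. This proves $(i)$.

The model $H_1$ has diagonal section $\delta$. On $\Omega_0$ we have $F_\pm\ge F(s)>c>G(t)\ge G_\pm$ throughout $[s,t]$. Hence $\EE|H_1(u)-c|=\EE|F(u)-c|-\EE[\varphi(u)^2]$, which proves $(ii)$.

Finally, repeat the construction of $H_1$ with $|\varphi|$ in place of $\varphi$. The diagonal section is again $\delta$, while the value of the generated copula at $(u,v)$ increases by
$$\tfrac12\EE\big[|\alpha(u)\alpha(v)|-\alpha(u)\alpha(v)+|\beta(u)\beta(v)|-\beta(u)\beta(v)\big].$$
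This is positive for some rational $u$ and $v$, because $\varphi$ takes both signs on $\Omega_0$. So $(iii)$ holds as well.
\end{proof}

Together with Proposition~\ref{prop:energy}, these results give the following theorem.

\begin{theorem}\label{thm:ac}
Let $C$ be an absolutely continuous copula and $\delta$ the diagonal section of $\Psi(C)$. The following are equivalent:
\begin{enumerate}[$(i)$]
\item $\cE(\delta)=\frac43$,
\item $\delta$ is an extreme point of $\cD$,
\item $D^\uparrow=C^\uparrow$ for every copula $D$ such that $\Psi(D)$ has diagonal section $\delta$.
\end{enumerate}
If $\Psi(C)$ is rigid, then these conditions hold and the conditional model of $C$ has the interval property.
\end{theorem}

\begin{proof}
The energy is strictly convex on $\cD$ and bounded by $\frac43$, so $(i)$ implies $(ii)$. By \eqref{eq:marginals}, it also implies $(iii)$. The two converses and the last claim follow from Propositions~\ref{prop:split} and~\ref{prop:swap}.
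\end{proof}

Some assumption on $C$ is needed here, since $M=\Psi(M)$ is rigid and its diagonal section has energy $1$.

\section{Markov products with a bounded density}\label{sec:bounded}

We now show that the two necessary conditions are sufficient when the density is bounded. In the next three lemmas, $F$ is a model with the interval property that generates a copula with density at most $L$, and its diagonal section satisfies $\cE(\delta)=\frac43$. Furthermore, $H$ is an arbitrary model with diagonal section $\delta$. By Proposition~\ref{prop:energy}, $H$ has continuous paths and the same marginals as $F$. Our aim is to prove that it has the same law.

Let $\cS$ be the support of the law of $F$ in the space of continuous functions on $\II$. By the interval property, almost surely $F\le G$ or $G\le F$. This is a closed condition on the pair, so $\cS$ is totally ordered. The map $f\mapsto\int_0^1f$ is an order embedding of $\cS$ into $\RR$, and each set $\{f\in\cS: f(u)=z\}$ is an order interval of $\cS$.

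We first show that the paths can only increase along finitely many curves.

\begin{lemma}\label{lem:carriers}
There are $r_1,\ldots,r_k\in\cS$ such that every set $\{r_i\ne r_j\}$ is an interval and almost every path $f$ of $F$ has the following property:
\begin{itemize}
\item[$(*)$] if $f$ takes a value $z$ at some point of an interval on which no $r_i$ takes this value, then $f=z$ on that interval.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:deficit}, for almost every $u$ we have $F(u)=p(u)$ almost surely on the event $\{F'(u)>0\}$. By Lemma~\ref{lem:bounded}, the order interval $\{f\in\cS: f(u)=p(u)\}$ therefore has probability at least $1/L$ for almost every $u$.

Take independent copies $r_1,r_2,\ldots$ of $F$. Almost surely all sets $\{r_i\ne r_j\}$ are intervals. By the Glivenko--Cantelli theorem, there is almost surely a $k$ such that each order interval of probability at least $1/L$ contains one of $r_1,\ldots,r_k$. Fix such a realization. Then $p(u)\in\{r_1(u),\ldots,r_k(u)\}$ for almost every $u$.

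Consequently, almost every path $f$ satisfies $f'=0$ almost everywhere on the open set where it differs from all $r_i$. Being absolutely continuous, it is locally constant there. In the situation of $(*)$, the set $\{f=z\}$ is thus both open and closed in the given interval.
\end{proof}

Let $Z$ be the finite set that consists of $0$, $1$ and the endpoints of the intervals $\{r_i\ne r_j\}$.

\begin{lemma}\label{lem:local}
Every point of $\II\setminus Z$ has a neighbourhood on which $H$ and $F$ have the same law.
\end{lemma}

\begin{proof}
Choose a compact interval $J$ around the point, so small that any two of the functions $r_i$ either coincide on $J$ or have disjoint ranges on $J$. We claim that for $u<v$ in $J$ and all $x,y$, one of the events $\{H(u)\le x\}$ and $\{H(v)\le y\}$ contains the other up to a null set. The probability of a finite intersection of such events is then the smallest of their probabilities. The same holds for $F$, since $\cS$ is totally ordered. As the marginals agree, the claim implies the lemma.

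Suppose that the claim fails. Then for some $y'>y$ we have
\begin{equation}\label{eq:notnested}
\PP(x<H(u)\le H(v)\le y)>0\quad\text{and}\quad\PP(H(u)\le x,\ H(v)>y')>0.
\end{equation}
In particular $x<y$. For every $z\in[x,y']$ the second inequality gives
$$\PP(F(u)\le z<F(v))=\PP(H(u)\le z)-\PP(H(v)\le z)>0.$$
By $(*)$, some $r_i$ takes the value $z$ on $[u,v]$. Since $[x,y']$ is connected, the choice of $J$ shows that a single function $r=r_i$ takes all these values. Thus $r(u)\le x<y<r(v)$.

Let $\widetilde H$ be an independent copy of $H$. By symmetry, there is a positive probability that the first event in \eqref{eq:notnested} occurs for both copies and $H(u)\le\widetilde H(u)$. In that case $x<H(u)\le\widetilde H(v)\le y$. The pairs $(H(u),\widetilde H(v))$ and $(F(u),G(v))$ have the same law. Hence there are $f,g\in\cS$ with property $(*)$ such that $\{f\ne g\}$ is an interval and
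$$r(u)<f(u)\le g(v)<r(v).$$
As $\cS$ is totally ordered, $f\ge r\ge g$. In particular, $f(u)>g(u)$ and $f(v)>g(v)$.

Let $w\in(u,v)$ be the first point with $r(w)=f(u)$. No $r_i$ takes the value $f(u)$ on $[u,w)$, so $(*)$ gives $f(w)=f(u)=r(w)$. Suppose that $g(w)<r(w)$, and choose $z$ with $\max\{g(w),r(u)\}<z<r(w)$. Since $r(w)\le g(v)$, the function $g$ takes the value $z$ on $[w,v]$ and is not constant there. No $r_i$ takes this value on $[w,v]$, contrary to $(*)$. Therefore $g(w)=r(w)=f(w)$, and $\{f\ne g\}$ is not an interval. This contradiction proves the claim.
\end{proof}

\begin{lemma}\label{lem:glue}
If $H$ and $F$ have the same law on $[a,c]$ and on $[c,b]$, then they have the same law on $[a,b]$.
\end{lemma}

\begin{proof}
We show that for almost every $z$ with respect to the law of $F(c)$, at least one of the restrictions of $F$ to $[0,c]$ and $[c,1]$ is deterministic given $F(c)=z$.

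The order intervals $\{f\in\cS: f(c)=z\}$ are pairwise disjoint, so only countably many of them have more than one element. It therefore suffices to consider a value $z$ with $\PP(F(c)=z)>0$. By the interval property, two independent paths with this value almost surely agree on $[0,c]$ or on $[c,1]$. This closed condition then holds for any two elements of the support of the conditional law. Suppose that two such elements $f$ and $g$ differ on $[0,c]$, so that they agree on $[c,1]$. Every other element differs on $[0,c]$ from $f$ or from $g$, and thus agrees with both on $[c,1]$. This proves the assertion.

For almost every $z$, given the value $z$ at $c$, each of the restrictions of $H$ to $[a,c]$ and $[c,b]$ has the same conditional law as the corresponding restriction of $F$. One of these two laws is a point mass, so the joint conditional laws agree too.
\end{proof}

We can now prove the main result.

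\begin{theorem}\label{thm:main}
Let $A=\Psi(C)$ have a bounded density, and let $\delta$ be its diagonal section. Then $A$ is rigid if and only if $\cE(\delta)=\frac43$ and the conditional model of $C$ has the interval property. In this case all models with diagonal section $\delta$ have the same law, and
$$A(u,v)=\int_0^1\!\!\int_0^1\min\{h_u(x),h_v(y)\}\,dx\,dy,$$
where $h_u(x)=\frac{d}{dx}\lambda\{s\in[0,u]:\delta'(s)\le2x\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounded}, $C$ is absolutely continuous, so the conditions are necessary by Theorem~\ref{thm:ac}.

Conversely, let $F$ be the conditional model of $C$ and $H$ any model with diagonal section $\delta$. By Lemmas~\ref{lem:local} and~\ref{lem:glue}, the two models have the same law on every compact interval that avoids $Z$. By continuity of the paths, this extends to the closed interval between any two consecutive points of $Z$, and by Lemma~\ref{lem:glue} to $\II$. Hence $A$ is rigid. Finally,
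$$A(u,v)=\int_0^1\!\!\int_0^1\PP(F(u)>x,\ F(v)>y)\,dx\,dy.$$
The two events are nested, so the formula follows from \eqref{eq:marginals}.
\end{proof}

\begin{corollary}
The only rigid Markov product with a continuous density on $\II^2$ is $\Pi$.
\end{corollary}

\begin{proof}
Let $a$ be the density of such a copula, and let $F$ generate the copula. The function $p(u)=\int_0^ua(u,v)\,dv$ is continuous. Since $\EE(F(v)-F(u))^2\ge(v-u)^2$, we have $a(u,u)\ge1$, so $a$ is positive near the diagonal. Also, $a(u,v)=\EE[F'(u)F'(v)]$ almost everywhere. For almost all sufficiently close $u<v$, both derivatives are therefore positive with positive probability, and \eqref{eq:deficit} gives $p(u)=F(u)\le F(v)=p(v)$ almost surely on that event. Thus $p$ is increasing. It preserves $\lambda$, so $p(u)=u$ and $\delta(u)=u^2$. Any model with this diagonal section has variance zero at every point, and hence generates $\Pi$.
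\end{proof}

\section{Rigid checkerboard copulas}\label{sec:cb}

Fix splitting points $0=b_0<b_1<\cdots<b_n=1$, and let $I_j=(b_{j-1},b_j]$. A \emph{checkerboard copula} $A$ on this mesh has a constant density $g_{ij}$ on each rectangle $I_i\times I_j$. As in \cite{DKS26}, we denote the mass of this rectangle by $m_{ij}$ and put $s_{ij}=A(b_i,b_j)$. On $I_j$ the function $\delta'$ is affine, with slope $2m_{jj}/\lambda(I_j)^2$ and mean $(s_{jj}-s_{j-1,j-1})/\lambda(I_j)$. Hence
\begin{equation}\label{eq:cbenergy}
\cE(\delta)=\sum_{j=1}^n\frac{3(s_{jj}-s_{j-1,j-1})^2+m_{jj}^2}{3(b_j-b_{j-1})}.
\end{equation}
The two conditions of Theorem~\ref{thm:main} turn out to have a geometric meaning.

\begin{definition}
An \emph{ordered tiling} $\cT$ is a partition of $(0,1]^2$ into rectangles $R_j=S_j\times T_j$, $j\in[n]$, where $S_j$ and $T_j$ are nonempty intervals of the form $(a,b]$, such that
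$$R_1\cup\cdots\cup R_j=\{(t,x)\in(0,1]^2: x\le y_j(t)\}$$
for decreasing functions $y_j$, which we call its \emph{staircases}. It is \emph{simple} if for all $s,t\in(0,1]$ the indices $j$ with $y_j(s)\ne y_j(t)$ are consecutive.
\end{definition}

Given an ordered tiling $\cT$, choose the mesh for which $\lambda(I_j)$ is the area of $R_j$. Let $C_\cT$ be the copula with density $1/\lambda(S_j)$ on $S_j\times I_j$, $j\in[n]$, and density $0$ elsewhere. Its conditional model is given by $F_t(b_j)=y_j(t)$, where $y_0=0$, and by affine interpolation. The Markov product $A_\cT=\Psi(C_\cT)$ is the checkerboard copula with density matrix
\begin{equation}\label{eq:density}
g_{ij}=\frac{\lambda(S_i\cap S_j)}{\lambda(S_i)\lambda(S_j)}.
\end{equation}
All paths that increase on $I_j$ coincide there, so by \eqref{eq:deficit} the diagonal section of $A_\cT$ has energy $\frac43$. The difference of two paths has constant sign and is affine on each $I_j$. Hence the model has the interval property if and only if $\cT$ is simple.

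The next lemma provides many simple tilings. Divide the square into congruent rectangles that form $m$ columns and $k$ rows, and let $(i,j)$ denote the rectangle in the $i$-th column from the left and the $j$-th row from the bottom. An enumeration of these rectangles is \emph{staggered} if $(i,j)$ precedes $(i',j')$ whenever $i=i'$ and $j<j'$, or $i<i'$ and $j\le j'+1$.

\begin{lemma}\label{lem:staggered}
A staggered enumeration is a simple ordered tiling $\cT$, and $A_\cT*A_\cT=A_\cT$.
\end{lemma}

\begin{proof}
Every rectangle comes after those below it and to its left, so $\cT$ is an ordered tiling. If a column has height $j/k$ with $0<j<k$, then all columns to its left are strictly higher. Two different columns thus have a common height only at $0$ and at $1$, and $\cT$ is simple. By \eqref{eq:density}, the density of $A_\cT$ is $m\sum_i\mathbf 1_{E_i\times E_i}$, where $E_i$ is the union of the intervals of the mesh that correspond to the $i$-th column. These sets are disjoint and have measure $1/m$, so $A_\cT$ is idempotent.
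\end{proof}

To count tilings we need two known facts. The \emph{Smith diagram} \cite{BSST40} of a tiling by rectangles is the plane graph whose vertices are the maximal horizontal segments and whose edges are the rectangles, directed upwards. A tiling of the unit square is determined by its Smith diagram and the areas assigned to the edges, see \cite[Theorem~1 and Section~1.6]{AK17}. Secondly, the number of rooted planar maps with $k$ edges is $2\cdot3^k(2k)!/(k!\,(k+2)!)\le12^k$, see \cite{Tu63}.

\begin{theorem}\label{thm:cb}
For every mesh, the map $\cT\mapsto A_\cT$ is a bijection from the simple ordered tilings with areas $\lambda(I_1),\ldots,\lambda(I_n)$ onto the rigid checkerboard Markov products on this mesh. These sets are finite. For the uniform mesh $b_j=j/n$, their cardinality $N_n$ satisfies
$$\log N_n=\tfrac12n\log n+O(n).$$
\end{theorem}

\begin{proof}
If $\cT$ is simple, then $A_\cT$ is rigid by Theorem~\ref{thm:main}. By \eqref{eq:marginals}, $A_\cT$ determines the distributions of the decreasing left-continuous functions $y_j$, and therefore it determines $\cT$.

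Let $A=\Psi(C)$ be a rigid checkerboard copula on the mesh. By rigidity, $A=\Psi(C^\uparrow)$. Let $F$ be the conditional model of $C^\uparrow$, and let $y_j$ be the decreasing left-continuous version of $t\mapsto F_t(b_j)$. For $u=(1-\theta)b_{j-1}+\theta b_j$ with $\theta\in\II$, the bilinearity of $A$ on $[b_{j-1},b_j]^2$ gives
$$\EE\big(F(u)-(1-\theta)F(b_{j-1})-\theta F(b_j)\big)^2=0.$$
Almost all paths are thus affine on each $I_j$. By Theorem~\ref{thm:main} and \eqref{eq:deficit}, almost all paths that increase on $I_j$ agree there with one affine function, which runs from some value $x$ to some $x'>x$. The set $\{t: y_{j-1}(t)=x,\ y_j(t)=x'\}$ is an interval by monotonicity. Hence the region between $y_{j-1}$ and $y_j$ is a rectangle, and its area is $b_j-b_{j-1}$. We obtain an ordered tiling $\cT$ with $A=A_\cT$, which is simple by Theorem~\ref{thm:main}.

Adding a root edge from the bottom to the top of a Smith diagram gives a rooted planar map with $n+1$ edges. Taking directions into account, there are at most $2^n12^{n+1}$ diagrams. This proves finiteness, and it bounds the number of unordered tilings with equal areas.

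Fix one such tiling and build an ordering step by step. At each step, the rectangles that may come next have pairwise disjoint projections on both axes. If there are $q$ of them, with widths $w_i$ and heights $h_i$, then
$$q/\sqrt n=\sum_i\sqrt{w_ih_i}\le\tfrac12\sum_i(w_i+h_i)\le1.$$
Therefore $N_n\le2^n12^{n+1}n^{n/2}$.

For the lower bound let $m=\lfloor\sqrt n\rfloor$. Begin with $n-m^2$ horizontal strips of width $1$ and area $1/n$, and divide the rest of the square into an $m\times m$ grid. Every enumeration of the grid along which $2i+j$ is increasing is staggered, and gives a simple ordered tiling. Let $n_l$ be the number of rectangles with $2i+j=l$. At most $3m$ of these numbers are nonzero, so the multinomial theorem yields
$$N_n\ge\prod_ln_l!\ge\frac{(m^2)!}{(3m)^{m^2}}\ge\Big(\frac m{3e}\Big)^{m^2}.$$
Since $n-m^2\le2\sqrt n$, the estimate follows.
\end{proof}

\begin{example}
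Let $a^2<d<a$, $a^*=d/a$ and $w=a^2/d$. The rectangles
$$(0,w]\times(0,a^*],\qquad(w,1]\times(0,a^*],\qquad(0,1]\times(a^*,1]$$
form a simple ordered tiling. By \eqref{eq:density}, its Markov product is the extremal copula of \cite[Proposition~5.3]{DKS26}, which is therefore rigid.

A rigid checkerboard copula on a uniform mesh can have irrational densities. Let $x=(5-\sqrt5)/10$ and $y=1-x$. The tiling of \cite[Section~2.1]{AK17} by five rectangles of equal area is simple in the order
$$(0,y]\times(0,x],\quad(0,x]\times(x,1],\quad(x,y]^2,\quad(y,1]\times(0,y],\quad(x,1]\times(y,1].$$
The corresponding rigid copula has the density matrix
$$5\begin{bmatrix}
x&x&x&0&1-3x\\
x&y&0&0&0\\
x&0&y-x&0&x\\
0&0&0&y&x\\
1-3x&0&x&x&x
\end{bmatrix}.$$
\end{example}

\begin{example}\label{ex:independent}
Neither condition in Theorem~\ref{thm:main} implies the other. The copula $B$ of \cite[Example~6.9]{DKS26} is generated by two equally likely piecewise affine paths, with values $(0,\frac35,1,1)$ and $(0,\frac15,\frac15,1)$ at the points $0,\frac25,\frac35,1$. This model has the interval property, but \eqref{eq:cbenergy} gives $\cE(\delta)=\frac{494}{375}<\frac43$.

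On the other hand, the $2\times2$ grid enumerated row by row is an ordered tiling, so its energy is $\frac43$. Its paths take the values $(0,\frac12,\frac12,1,1)$ and $(0,0,\frac12,\frac12,1)$ at the points $j/4$. Exchanging them at $u=\frac12$ changes the value of the Markov product at $(\frac14,\frac34)$ from $\frac14$ to $\frac18$.
\end{example}

\section{Limits of checkerboard copulas}\label{sec:limits}

We apply the Baire category theorem to tilings in two ways. First we describe a typical element of $\cD$. For category results in the space of all copulas we refer to \cite{DT24}.

\begin{proposition}\label{prop:dense}
The set $\cD_0$ of diagonal sections of the copulas $A_\cT$, where $\cT$ is a staggered enumeration of a grid, is dense in $\cD$.
\end{proposition}

\begin{proof}
Let $\delta$ be the diagonal section of $\Psi(C)$, where we may take $C=C^\uparrow$. The functions $f_i(u)=m\big(C(\frac im,u)-C(\frac{i-1}m,u)\big)$, $i\in[m]$, are continuous distribution functions with average $u$, and $f_1\ge\cdots\ge f_m$. Since $\partial_1C(\cdot,u)$ is monotone with values in $\II$, its variances on the intervals $[\frac{i-1}m,\frac im]$ have sum at most $1$. Hence
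$$0\le\delta(u)-\frac1m\sum_{i=1}^mf_i(u)^2\le\frac1m.$$
For $(i,j)\in[m]\times[k]$ let $\tau(i,j)$ be the smallest $u$ with $f_i(u)\ge\min\{1,(2i+j)/k\}$. Enumerate the grid by increasing $\tau$, breaking ties by $2i+j$ and then arbitrarily. If $i\le i'$ and $2i+j<2i'+j'$, then $(i,j)$ precedes $(i',j')$, so the enumeration is staggered. Let $\delta_0$ be the corresponding diagonal section.

Fix $u$. The rectangles with $\tau\le u$ form an initial segment of the enumeration. Its column heights $x_i$ satisfy $|x_i-f_i(u)|\le\varepsilon$, where $\varepsilon=(2m+1)/k$. The point $v=\frac1m\sum_ix_i$ satisfies $|v-u|\le\varepsilon$ and $\delta_0(v)=\frac1m\sum_ix_i^2$. As $\delta_0$ is $2$-Lipschitz, $|\delta_0(u)-\delta(u)|\le4\varepsilon+1/m$. It remains to choose first $m$ and then $k$ large.
\end{proof}

\begin{theorem}\label{thm:typical}
There is a dense $G_\delta$ subset of $\cD$ such that each of its elements has energy $\frac43$ and is the diagonal section of exactly one Markov product $A$. This copula satisfies $A*A=A$.
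\end{theorem}

\begin{proof}
For $A\in\cR$ let $T$ be its Markov operator on $L^2(\lambda)$, so that $T\mathbf 1_{[0,u]}=\partial_1A(\cdot,u)$. Since $A=C^T*C$, the operator $T$ is a positive semidefinite contraction, and $T-T^2$ is positive semidefinite. Hence
$$\eta(A)=\int_0^1A(u,u)\,du-\int_{\II^2}(\partial_1A)^2=\int_0^1\big\langle(T-T^2)\mathbf 1_{[0,u]},\mathbf 1_{[0,u]}\big\rangle\,du$$
is nonnegative, and it vanishes exactly when $T=T^2$, that is, when $A*A=A$. Uniform convergence of copulas or of diagonal sections implies weak $L^2$ convergence of their derivatives. Thus $\eta$ is upper semicontinuous and $\cE$ is lower semicontinuous.

Let $B_k$ consist of all $\delta\in\cD$ with at least one of the following properties: $\cE(\delta)\le\frac43-\frac1k$; $\delta$ belongs to two Markov products at distance at least $\frac1k$; $\delta$ belongs to a Markov product $A$ with $\eta(A)\ge\frac1k$. By compactness of $\cR$, the set $B_k$ is closed. It is disjoint from the dense set $\cD_0$ by Lemma~\ref{lem:staggered} and Theorem~\ref{thm:cb}. The complement of $\bigcup_kB_k$ is the required set.
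\end{proof}

The second application shows that the boundedness assumption cannot be removed from Theorem~\ref{thm:main}. The reason is that two paths can exchange mass without meeting, if a third path of small weight carries it between them.

\begin{proposition}\label{prop:counter}
There is an absolutely continuous copula $C$ such that its conditional model has the interval property and the diagonal section of $\Psi(C)$ has energy $\frac43$, but $\Psi(C)$ is not rigid.
\end{proposition}

\begin{proof}
Call an ordered tiling \emph{columnar} if any two of the intervals $S_j$ are equal or disjoint, and no staircase has three of the resulting columns at a common height in $(0,1)$. Such a tiling is a finite list of moves, each of which raises one column. A \emph{contact} is a move that raises a column to the height of its left neighbour, when this height is less than $1$.

By Proposition~\ref{prop:energy}, any model $H$ with the same diagonal section as $A_\cT$ has continuous paths and the same marginals. Its paths therefore follow the paths of the columns, and each column carries a mass equal to its width. At heights in $(0,1)$, a path of $H$ can change its column only at a contact, where the two columns exchange equal masses.

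Let $\cK_0$ be the set of all $C_\cT$ such that $\cT$ is columnar and some Markov product with the same diagonal section as $A_\cT$ is at distance more than $\frac1{10}$ from $A_\cT$. This set is nonempty by Example~\ref{ex:independent}. Let $\cK$ be its closure among absolutely continuous copulas with respect to the $L^1$ distance of densities. It is a complete metric space. Convergence in $\cK$ implies uniform convergence in probability of the paths of the conditional models, and convergence of $p=\EE[FF']$ in $L^1$. Hence every $C\in\cK$ gives the energy $\frac43$. By compactness of $\cR$, no such $\Psi(C)$ is rigid.

Let $\rho(C)$ be the probability that two independent paths of the conditional model are not identical and meet at a height in $(0,1)$. We claim that each $C_\cT\in\cK_0$ is a limit of elements of $\cK_0$ along which $\rho$ tends to $0$.

Suppose that $\cT$ has $m$ columns. Insert a new column of width $w$ between each two neighbours, and multiply the old widths by $1-(m-1)w$. Fix an integer $N\ge1/w$ and then a small $\varepsilon>0$. Perform the old moves in their order, with two modifications.
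\begin{enumerate}[(a)]
\item Suppose that the old move is a contact of a column $Q$ with its left neighbour $P$, and let $R$ be the new column between them. Raise $Q$ only to $\varepsilon$ below the current height of $P$, and raise $R$ to the height of $P$. Then repeat the following three moves $N$ times: raise $P$ by $\varepsilon$, raise $Q$ to the height of $R$, raise $R$ to the height of $P$. Finally raise $P$ by $\varepsilon$.
\item Before an old column is raised to a height $x<1$, raise the new column on its left, if there is one and if necessary, to a height strictly between $x$ and the height of the next old column. If $x=1$, raise the new column to $1$. This rule is not applied to the moves in (a) that raise $Q$ to the height of $R$.
\end{enumerate}
The heights of the old columns differ from the original ones by $O(N\varepsilon)$, with a constant that depends on $\cT$. Since $\cT$ never has three columns at a common height in $(0,1)$, all these moves are possible for small $\varepsilon$. The only common heights in $(0,1)$ now occur in (a), between $R$ and one of its neighbours. The new tiling is thus columnar and has $\rho\le2mw$. As $w\to0$ and $N\varepsilon\to0$, the rectangles of the old moves converge to the original ones, and the total area of the other rectangles tends to $0$. So the new copulas converge to $C_\cT$ in the $L^1$ distance.

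Let $H$ be a model that witnesses $C_\cT\in\cK_0$. We reproduce its exchanges on the new tiling, after rescaling its mass and giving each new column its own mass $w$. If $P$ and $Q$ are to exchange a mass $\kappa$, divide it on both sides into $N$ portions of size $\kappa/N\le w$. At its first meeting with $P$, the column $R$ trades $\kappa/N$ of its own mass for a portion bound for $Q$. At each later meeting it delivers the portion it carries and takes one bound for the other side, except that at the last meeting with $P$ it takes back its own mass. This defines a model with the marginals of the new tiling, and it converges in law to $H$. The distance between the two Markov products therefore remains greater than $\frac1{10}$ for small $w$ and $N\varepsilon$, which proves the claim.

Finally, let $\rho_k(C)\le\rho(C)$ be the probability that $\sup|F-G|\ge\frac1k$ and $F(u)=G(u)\in[\frac1k,1-\frac1k]$ for some $u$. This is a closed condition on the pair of paths, so $\rho_k$ is upper semicontinuous on $\cK$. The sets $\{\rho_k<1/l\}$ are open, and they are dense by the claim. By Baire's theorem, some $C\in\cK$ has $\rho_k(C)=0$ for all $k$. Two independent paths of its conditional model are then almost surely identical or meet only at the heights $0$ and $1$. This implies the interval property.
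\end{proof}

\section{Concluding remarks}

For a Markov product with a bounded density, recovery from the diagonal section consists of two steps. The diagonal section determines the marginals of a model exactly when its energy is $\frac43$. Once this holds, the marginals determine the copula exactly when the interval property is satisfied. Apart from $\Pi$, no Markov product with a continuous density is recovered in this way, although a typical diagonal section in $\cD$ does determine its Markov product.

Two problems remain open. We do not know whether the equivalence in Theorem~\ref{thm:ac} extends to all copulas with continuous conditional distribution functions, since the proof of Proposition~\ref{prop:split} needs pairs of paths that are not mutually singular. We also have no criterion for rigidity when the density is unbounded or does not exist. By Proposition~\ref{prop:counter}, such a criterion would have to detect an exchange of mass between paths that never meet.

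\begin{thebibliography}{99}

\bibitem{AK17} A. Abrams and R. Kenyon, \emph{Fixed-energy harmonic functions}, Discrete Anal. (2017), arXiv:1505.05785.

\bibitem{An26} J. Ansari, \emph{On a copula product characterizing independence and perfect functional dependence}, preprint, 2026, arXiv:2604.09950.

\bibitem{BSST40} R.L. Brooks, C.A.B. Smith, A.H. Stone, and W.T. Tutte, \emph{The dissection of rectangles into squares}, Duke Math. J. \textbf{7} (1940), 312--340.

\bibitem{Ch21} S. Chatterjee, \emph{A new coefficient of correlation}, J. Amer. Statist. Assoc. \textbf{116} (2021), 2009--2022.

\bibitem{DNO92} W.F. Darsow, B. Nguyen, and E.T. Olsen, \emph{Copulas and Markov processes}, Illinois J. Math. \textbf{36} (1992), 600--642.

\bibitem{DSS13} H. Dette, K.F. Siburg, and P.A. Stoimenov, \emph{A copula-based non-parametric measure of regression dependence}, Scand. J. Stat. \textbf{40} (2013), 21--41.

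\bibitem{DT24} N. Dietrich and W. Trutschnig, \emph{On differentiability and mass distributions of typical bivariate copulas}, preprint, 2024, arXiv:2408.06268.

\bibitem{DKS26} R. Drnov\v{s}ek, D. Kokol Bukov\v{s}ek, and N. Stopar, \emph{On diagonal sections of Markov products of copulas}, preprint, 2026, arXiv:2610.13846.

\bibitem{FrNe97} G.A. Fredricks and R.B. Nelsen, \emph{Copulas constructed from diagonal sections}, Distributions with given marginals and moment problems (Prague, 1996), Kluwer, Dordrecht, 1997, pp.~129--136.

\bibitem{Fu24} S. Fuchs, \emph{Quantifying directed dependence via dimension reduction}, J. Multivariate Anal. \textbf{201} (2024), Paper No.~105266.

\bibitem{KM59} S. Karlin and J. McGregor, \emph{Coincidence probabilities}, Pacific J. Math. \textbf{9} (1959), 1141--1164.

\bibitem{SDS24} C. Strothmann, H. Dette, and K.F. Siburg, \emph{Rearranged dependence measures}, Bernoulli \textbf{30} (2024), 1055--1078.

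\bibitem{SuYa96} E.A. Sungur and Y. Yang, \emph{Diagonal copulas of Archimedean class}, Comm. Statist. Theory Methods \textbf{25} (1996), 1659--1676.

\bibitem{Th16} E. Th\"ornblad, \emph{Tournament limits: degree distributions, score functions and self-converseness}, preprint, 2016, arXiv:1611.09579.

\bibitem{Tu63} W.T. Tutte, \emph{A census of planar maps}, Canad. J. Math. \textbf{15} (1963), 249--271.

\end{thebibliography}

\end{document}
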